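\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\ER}{\mathbf{E}}
\newcommand{\IR}{\mathbf{I}}
\newcommand{\PU}{\mathrm{P}}
\newcommand{\AU}{\mathcal{A}}
\newcommand{\KU}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VU}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\title{Sharp Bounds on the Probability of Near-Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the probability that two samples of sizes $k\le l$, drawn from one distribution, can be separated by a linear classifier with at most $m$ errors in each class. In the plane, we improve the bounds of Zhiyanov et al.\ by an explicit and asymptotically optimal factor close to $J=1-m/k-m/l$. We also replace their constant $8/\pi$ for spherically symmetric samples by the best possible constant $2$. In every dimension $d\ge2$, we find the exact order of the probability for spherically symmetric and log-concave samples of comparable sizes. It is the \emph{p}-value of Fisher's exact test multiplied by $(\chi^2)^{d-1}$, where $\chi^2=(k+l)J^2$.
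\end{abstract}

\maketitle

\section{Introduction}

A prognostic classifier built on a few genes is rarely close to perfect. Since it is chosen as the best of many linear rules, a moderate success rate may be an accident of this choice. To exclude this possibility, one needs to know how often the same success rate is reached when the labels carry no information. Zhiyanov, Shklyaev, Galatenko, Galatenko and Tonevitsky~\cite{Z} turned this question into a homogeneity test and bounded its \emph{p}-value for two features.

Formally, let $Y$ and $Z$ be samples in $\RR^d$ of sizes $1\le k\le l$ with a common distribution $\mathcal F$. Let $X$ be the pooled sample and $n=k+l$. The event $\AU_{\le m}$ occurs if some half-space contains all but at most $m$ points of $Y$ and at most $m$ points of $Z$. Put
\[
p_h=\binom kh\binom lh\Big/\binom nk,\qquad F_m=\sum_{h\le m}p_h,\qquad J=1-\frac mk-\frac ml .
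\]
For a confusion table with $m$ errors in each class, $F_m$ is the one-sided \emph{p}-value of Fisher's exact test, $J$ is Youden's index, and $nJ^2$ is Pearson's statistic $\chi^2$.

For $d=2$ and $k\ge 2m-1$, the main result of~\cite{Z} (Theorems 1 and 3, combined in Corollary 1) is
\begin{equation}\label{eq:old}
\PR(\AU_{\le m})\le \bar N\,p_m .
\end{equation}
Here $\bar N$ bounds the expected number of \emph{$k$-sets} of $X$, that is, of $k$-point subsets cut off by a half-space. For exchangeable samples, $\bar N=\max(6.3\,nk^{1/3},103\,n/8)$, following Dey~\cite{Dey}. For i.i.d.\ samples, $\bar N=10\,nk^{1/4}$ by Leroux and Rademacher~\cite{LR}. For spherically symmetric samples, $\bar N=8n/\pi$, following B\'ar\'any and Steiger~\cite{BS}. For normal samples, $\bar N=\sqrt2\,n$.

The first two values have since been improved. The preprint~\cite{OA} lowers Dey's exponent, and a preprint of Gu~\cite[Theorem 1.3]{Gu} gives $O_\gamma(nk^\gamma)$ planar $k$-sets for every $\gamma>0$ (we take this statement from the account in~\cite{CQW}). A linear bound is false~\cite{Toth}. Thus the best distribution-free form of~\eqref{eq:old} is now $C_\gamma nk^\gamma p_m$.

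However, no progress on $k$-sets can make~\eqref{eq:old} sharp for weak classifiers. If $k=l$ and $\chi^2$ stays bounded, its right side is at least of order $\sqrt n$. The reason is that neighbouring $k$-sets succeed on nearly the same labellings. We account for this dependence and improve~\eqref{eq:old} in three directions.

First, we insert into~\eqref{eq:old} an explicit factor $\theta\approx J$, which can be as small as a constant times $n^{-1/2}$, and show that it is asymptotically optimal. We also replace the excess factor $k^\gamma$ by $(kJ^2)^{2\gamma}$. Second, we find the optimal constant for spherically symmetric samples and refine the normal bound for unequal classes. Third, we remove the restriction $d=2$. For a wide class of distributions and classes of comparable sizes, we prove that $\PR(\AU_{\le m})$ is of order $(nJ^2)^{d-1}F_m$ whenever $kJ^2\ge1$.

Several ideas come from earlier work. Our planar inequality is a discrete analogue of the tube inequality of Hotelling and Naiman~\cite{Hot,Nai}. Its proof uses the classical two-point symmetrization, and then the reflection principle as in the theory of scan statistics~\cite{Naus}. The use of chaining to obtain polynomial factors in tail bounds follows Talagrand~\cite{Tal}. The packing argument is adapted from Chazelle and Welzl~\cite{CW}, and the integral-geometric approach from~\cite{BS}. The lower bound in arbitrary dimension uses the width inequality of Liokumovich, Lishak, Nabutovsky and Rotman~\cite{LLNR}.

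\section{Results}

Throughout, $n>d\ge2$ and $J>0$, that is, $0\le m<kl/n$. This means that the classifier does better than guessing.

\subsection{Conditional bounds}
Let $S\subset\RR^d$ be a set of $n$ points in \emph{general position}: no $d+1$ of them lie on a hyperplane. Given $X=S$, the class $Y$ is a uniformly random $k$-point subset of $S$. Write $\PU_m=\PR(\AU_{\le m}\mid X=S)$ and let $N(S)$ be the number of $k$-sets of $S$. Lemma 1 of~\cite{Z} states that $\PU_m\le N(S)\,p_m$ for $d=2$ and $k\ge2m-1$.

\begin{theorem}\label{thm:tube}
Let $d=2$. There is a number $\theta=\theta(k,l,m)$ such that, for every $S$,
\begin{equation}\label{eq:tube}
(k+1)\,\theta\,p_m\le \PU_m\le N(S)\,\theta\,p_m,\qquad J\le\theta\le J+\frac1{(k+1)J}.
\end{equation}
If $k\ge2m-1$, then
\begin{equation}\label{eq:theta}
\theta=\frac{kJ+1+2F_{m-1}/p_m}{k+1}\le1 .
\end{equation}
If $S$ is in convex position and $2m<k$, then $\PU_m\ge N(S)\,J\,p_m$.
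\end{theorem}

Since $\theta/J\to1$ as $kJ^2\to\infty$, the last statement shows that the factor $\theta$ is asymptotically optimal for $2m<k$.

The next two upper bounds assume that, for a fixed $\alpha\in(0,1)$,
\begin{equation}\label{eq:range}
kJ^2\ge1,\qquad m\le(1-\alpha)k .
\end{equation}
The second condition is automatic if $k\ge\alpha n$. Let $e_j(S)$ be the number of oriented hyperplanes that pass through $d$ points of $S$ and have exactly $j$ points strictly on the positive side.

\begin{theorem}\label{thm:dim}
For every $d\ge2$ and every $S$,
\begin{equation}\label{eq:lower}
\PU_m\ge c_d\,(kJ^2)^{d-1}F_m ,
\end{equation}
where $c_d>0$. Under~\eqref{eq:range},
\begin{equation}\label{eq:upper}
\PU_m\le C_{d,\alpha}\,J^{2d-2}F_m\max_{j\le 3k+d}e_j(S).
\end{equation}
For an exchangeable sample that is almost surely in general position, the same bounds hold for $\PR(\AU_{\le m})$, with $\ER e_j(X)$ in place of $e_j(S)$.
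\end{theorem}

\begin{theorem}\label{thm:worst}
Let $\gamma>0$ and $A$ be such that $N(S)\le Ank^\gamma$ for all planar sets in general position and all $1\le k\le n/2$. Then, for $d=2$ and under~\eqref{eq:range},
\[
\PU_m\le C_{A,\gamma,\alpha}\,nJ^2\,(kJ^2)^{2\gamma}F_m\le C_{A,\gamma,\alpha}\,nJ\,(kJ^2)^{2\gamma}p_m .
\]
\end{theorem}

The hypothesis holds with $\gamma=1/3$ by~\cite{Dey} and with every $\gamma>0$ by~\cite{Gu}. With Gu's bound, Theorem~\ref{thm:worst} and~\eqref{eq:lower} give
\[
\PU_m=(\chi^2)^{1+o(1)}F_m\qquad\text{as }\chi^2=nJ^2\to\infty,
\]
uniformly over all planar $S$ and all $k\ge\alpha n$. This consequence is the only place where we rely on~\cite{Gu}.

\subsection{Integral bounds}
Now let $X$ consist of i.i.d.\ points with distribution $\mathcal F$.

\begin{definition}
The distribution $\mathcal F$ is \emph{$K$-dominated} if, after an invertible affine change of coordinates, $\mathcal F\le K\mathcal G$ for a spherically symmetric probability distribution $\mathcal G$ with no atom at the origin.
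\end{definition}

Atomless spherically symmetric distributions and non-singular normal distributions are $1$-dominated. A log-concave density with zero mean and identity covariance is at most $C_de^{-c_d|x|}$~\cite[Theorem 2]{KS}. Hence all log-concave densities are $K$-dominated, with $K$ depending only on $d$.

\begin{theorem}\label{thm:int}
Let $\mathcal F$ be $K$-dominated.
\begin{enumerate}[label=C\arabic*), ref=C\arabic*]
\item\label{c:facets} For all $j$, we have $\ER e_j(X)\le2K^{d-1}\binom n{d-1}$. In particular, for $d=2$,
\[
\PR(\AU_0)\le 2Kn\Big/\binom nk,\qquad \PR(\AU_{\le m})\le 2Kn\,\theta\,p_m .
\]
\item\label{c:sharp} The constant $2$ is optimal. For $d=2$ and $k=l$, the supremum of $\binom nk\PR(\AU_0)$ over atomless spherically symmetric distributions is at least $2n-2\sqrt n$.
\item\label{c:normal} Let $d=2$, let $\mathcal F$ be normal, and let $z$ be the standard normal quantile of order $k/n$. Then
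\[
\PR(\AU_{\le m})\le\sqrt2\,n\,e^{-z^2/2}\,\theta\,p_m .
\]
\item\label{c:order} For every $d\ge2$, if $k\ge\alpha n$ and $kJ^2\ge1$, then
\[
c_{d,\alpha}\,(nJ^2)^{d-1}F_m\le\PR(\AU_{\le m})\le C_{d,\alpha}\,K^{d-1}(nJ^2)^{d-1}F_m .
\]
\end{enumerate}
\end{theorem}

The order $n^{d-1}$ in~\ref{c:facets} was proved in~\cite{BS} for spherically symmetric distributions and for uniform distributions on planar convex bodies.

\subsection{Homogeneity test}
The linear test of~\cite{Z} rejects homogeneity when $\AU_{\le m}$ occurs with a small $m$. Theorems~\ref{thm:tube} and~\ref{thm:int} give the following replacement for its Corollary 1.

\begin{corollary}[Linear test]\label{cor:test}
Let $d=2$, and let $X$ be almost surely in general position. The \emph{p}-value $\PR(\AU_{\le m})$ lies between $(k+1)\theta p_m$ and $\bar N\theta p_m$, where
\[
\bar N=\begin{cases}
\max_S N(S)&\text{for exchangeable samples},\\
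10\,nk^{1/4}&\text{for i.i.d.\ samples},\\
2n&\text{for i.i.d.\ spherically symmetric samples},\\
\sqrt2\,n\,e^{-z^2/2}&\text{for i.i.d.\ normal samples}.
\end{cases}
\]
\end{corollary}

The second line uses $\ER N(X)\le10\,nk^{1/4}$~\cite[Theorem 1.3]{LR}. For $k=l$ and every $m<k/2$, the last two bounds exceed the true \emph{p}-value by factors less than $4$ and $2\sqrt2$, respectively.

\subsection{Application to breast cancer recurrence data}
The IGFBP6--ELOVL5 classifier is tested in~\cite{Z} with $k=15$, $l=17$ and $m=3$. Here $p_3=309400/565722720$, and~\eqref{eq:theta} gives $\theta=202017/309400\approx0.653$. The rounded bounds are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Assumption & Bound of~\cite{Z} & Corollary~\ref{cor:test}\\
\midrule
Spherical symmetry & 0.045 & 0.023\\
Normality & 0.025 & 0.016\\
\bottomrule
\end{tabular}
\end{center}
The conditional \emph{p}-value computed in~\cite{Z} is about $0.013$. The gain is larger for weak effects in large cohorts. For $k=l=5000$ and $m=2400$, inequality~\eqref{eq:tube} gives $\theta<0.045$, so every bound of the form~\eqref{eq:old} decreases by a factor of more than $22$.

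\section{Discussion}
Fisher's test applies to a rule fixed in advance. Theorem~\ref{thm:int} shows that optimizing the direction of a linear rule multiplies its \emph{p}-value by a factor of order $\chi^2$ for each of the $d-1$ degrees of freedom. For classes of comparable sizes, \eqref{eq:lower} shows that no configuration in general position has a factor of smaller order.

The results have two limitations. For $m=0$ we have $\theta=1$, so we give no new bound on the maximum number of $k$-sets. Also, we have not computed the constants in Theorems~\ref{thm:dim} and~\ref{thm:worst} or in~\ref{c:order}, so numerical work should use Corollary~\ref{cor:test}.

\section{Proofs}

For $k$-point subsets $U,V\subset S$, put $\rho(U,V)=|U\setminus V|=|U\triangle V|/2$. This is a metric. Put $r(U)=\rho(U,Y)$, so that $\PR(r(U)=h)=p_h$. For a family $\UU$ of $k$-point subsets, let
\[
T(\UU)=\PR\bigl(r(U)\le m\text{ for some }U\in\UU\bigr).
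\]
Let $\KU$ be the family of $k$-sets of $S$. As in~\cite{Z}, we have $\PU_m=T(\KU)$. Indeed, a $k$-set $U$ makes $r(U)$ errors in each class. Conversely, let a half-space cut off a set $W$ with $|W\setminus Y|\le m$ and $|Y\setminus W|\le m$. After a small perturbation, we translate it until it cuts off a $k$-set $U$. If $U\subset W$, then $|U\setminus Y|\le m$. If $U\supset W$, then $|Y\setminus U|\le m$.

For $1\le h\le m$,
\begin{equation}\label{eq:ratio}
\frac{p_{h-1}}{p_h}=\frac{h^2}{(k-h+1)(l-h+1)}\le\frac{m^2}{(k-m)(l-m)}=\frac{m^2}{m^2+klJ}\le1-J .
\end{equation}
In particular, $F_m\le p_m/J$.

\subsection*{Proof of Theorem~\ref{thm:tube}}
For distinct $x,y\in S$, the \emph{fold} $f_{x,y}$ replaces $y$ by $x$ in every set that contains $y$ but not $x$, and fixes all other sets.

\begin{lemma}\label{lem:fold}
For every fold $f$ and every family $\UU$, we have $T(f(\UU))\le T(\UU)$.
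\end{lemma}
\begin{proof}
Say that a family \emph{covers} $Y$ if one of its members is within distance $m$ of $Y$. If $Y$ contains both or neither of $x,y$, then $\rho(f(U),Y)=\rho(U,Y)$. The remaining sets $Y$ form pairs $Y^+\ni x$, $Y^-\ni y$ exchanged by the transposition of $x$ and $y$. For every $U$,
\[
\rho(f(U),Y^+)=\min_\pm\rho(U,Y^\pm),\qquad \rho(f(U),Y^-)=\max_\pm\rho(U,Y^\pm).
\]
If $f(\UU)$ covers $Y^-$, then $\UU$ covers both sets of the pair. If $f(\UU)$ covers $Y^+$, then $\UU$ covers at least one. Summing over the pairs proves the lemma.
\end{proof}

A \emph{walk} is a sequence of $k$-point subsets in which consecutive members are at distance $1$. Enumerate $S$ as $x_1,\dots,x_n$ and put
\[
V_i=\{x_{i+1},\dots,x_{i+k}\},\qquad G=T(\{V_0,\dots,V_k\}),\qquad \theta=\frac{G}{(k+1)p_m}.
\]
The numbers $G$ and $\theta$ do not depend on the enumeration.

\begin{lemma}\label{lem:walk}
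Every walk with $k$ steps has $T\le G$. Every walk joining two disjoint sets has $T\ge G$.
\end{lemma}
\begin{proof}
Let $U_0,\dots,U_k$ be a walk. Each step \emph{uses} two points: it removes one and adds one. If $2k$ different points are used, then the walk is $V_0,\dots,V_k$ for a suitable enumeration.

Otherwise, some step $i$ uses a point $x$ that was used before. Suppose that this step removes $x$. The first use of a point of $U_0$ is a removal, so at most $k-1$ points of $U_0$ are ever used. Hence some point $y$ belongs to all $U_t$. If instead step $i$ adds $x$, then at most $k-1<l$ points outside $U_0$ are ever used, and some point $y$ belongs to no $U_t$.

In both cases, the transposition $\sigma$ of $x$ and $y$ fixes $U_{i-1}$. Therefore
\[
U_0,\dots,U_{i-1},\sigma U_i,\dots,\sigma U_k
\]
is a walk. It uses $y$ and all the points used by the old walk. Since $y$ belongs to all $U_t$ or to none, one of the folds $f_{x,y}$, $f_{y,x}$ fixes every $U_t$. This fold sends $\sigma U_t$ to $U_t$, so it maps the new walk onto the old one. By Lemma~\ref{lem:fold}, passing to the new walk does not decrease $T$. Repeating until $2k$ points are used proves the first claim.

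For the second claim, enumerate $S$ so that the walk starts at $V_0$. Apply folds that increase an index within $V_0$, or decrease an index within $S\setminus V_0$, as long as one of them changes a member. The process ends, because every change of a member $U$ decreases $\sum_{x_t\in U}|t-k-\frac12|$. These folds preserve the distance to $V_0$. The only set at distance $i$ from $V_0$ fixed by all of them is $V_i$. The walk attains all distances $0,\dots,k$, so the final family is $\{V_0,\dots,V_k\}$. Lemma~\ref{lem:fold} completes the proof.
\end{proof}

Let a unit vector $u$ make a full turn, and follow the set of $k$ points with the largest values of $u\cdot x$. It changes by a single exchange whenever $u$ is the normal of a line counted by $e_{k-1}(S)$. The vectors that cut off a given $k$-set form a convex cone. Thus we obtain a closed walk that visits each $k$-set once, and
\begin{equation}\label{eq:Ne}
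N(S)=e_{k-1}(S).
\end{equation}
Opposite directions give disjoint sets. Hence $N(S)\ge2k\ge k+1$, and $\PU_m\ge G$ by Lemma~\ref{lem:walk}.

The closed walk has $N(S)$ subwalks with $k$ steps, and each $k$-set belongs to $k+1$ of them. So every $Y$ covered by $\KU$ is covered by at least $k+1$ subwalks. By Lemma~\ref{lem:walk}, $(k+1)\PU_m\le N(S)G$. This proves the bounds on $\PU_m$ in~\eqref{eq:tube}.

Next we compute $G$. Put $q=k-m$ and $o_i=|V_i\cap Y|$, so that $G=\PR(\max_{i\le k}o_i\ge q)$. The differences $o_i-o_0$ are the partial sums of $\IR\{x_{k+t}\in Y\}-\IR\{x_t\in Y\}$.

Fix $0\le a,b\le q$. If the partial sums reach $q-a$, exchange the labels of $x_t$ and $x_{k+t}$ for all $t$ after the first such time. This is an involution that preserves $o_0+o_k$. It maps the labellings with $(o_0,o_k)=(a,b)$ and $\max o_i\ge q$ to labellings with $(o_0,o_k)=(a+b-q,q)$. All labellings of the latter kind are obtained, since their total sum is $2q-a-b\ge q-a\ge0$. A value $c=a+b-q\ge0$ comes from $(q+1-c)_+$ pairs $(a,b)$. Therefore
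\begin{equation}\label{eq:G}
G=p_m\,\ER(q+1-\zeta)_++\PR\bigl(\max(o_0,o_k)>q\bigr),
\end{equation}
where $\zeta$ has the law of $o_0$ given $o_k=q$. This law is hypergeometric, with $\zeta\le m$, mean $mk/l$ and variance at most $k$. In particular, $\mu=\ER(q+1-\zeta)=kJ+1$.

Thus $G\ge(kJ+1)p_m$, which gives $\theta\ge J$. The inequality $x_+\le x+(x-\mu)^2/(4\mu)$ bounds the expectation in~\eqref{eq:G} by $kJ+1+1/(4J)$. By~\eqref{eq:ratio}, the last term of~\eqref{eq:G} is at most
\[
2F_{m-1}\le\frac{2m^2}{klJ}\,p_m\le\frac{(1-J)^2}{2J}\,p_m .
\]
Together these give $G/p_m\le kJ+J/2+3/(4J)$, and~\eqref{eq:tube} follows.

Let $k\ge2m-1$. Then $\zeta\le q+1$, and the events $o_0>q$ and $o_k>q$ are disjoint because $o_0+o_k\le k$. So~\eqref{eq:G} gives the formula in~\eqref{eq:theta}. For $m=0$ it gives $\theta=1$. For $m\ge1$,
\[
\frac{2F_{m-1}}{p_m}\le\frac{2m\,p_{m-1}}{p_m}\le m\,\frac{2m}{l-m+1}\le m\,\frac{2(k+1)}{2l-k+1}\le\frac{mn}{l}=k(1-J).
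\]
The last inequality is equivalent to $(l-k)(2l+k-1)\ge0$. Hence $\theta\le1$.

Finally, let $S$ be in convex position, enumerated cyclically, and let $2m<k$. The $k$-sets are the $n$ sets $V_i$, with indices modulo $n$. Let $E_i$ be the event that $r(V_i)=m$ and $r(V_{i+t})>m$ for $1\le t\le k$. These events are disjoint. For indices at cyclic distance at most $k$, this follows from the definition. For other indices the two sets are disjoint, and they cannot both contain $k-m>k/2$ points of $Y$.

Given $r(V_0)=m$, the increments $r(V_t)-r(V_{t-1})$, $1\le t\le k$, are exchangeable and have mean $J$. We use the cycle lemma~\cite{DM}: if $k$ integers, each at most $1$, have sum $s>0$, then exactly $s$ of their cyclic shifts have all partial sums positive. It gives
\[
\PR\bigl(E_0\mid r(V_0)=m\bigr)=\frac1k\,\ER\bigl((r(V_k)-m)_+\mid r(V_0)=m\bigr)\ge J .
\]
Hence $\PU_m\ge nJp_m$. \qed

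\subsection*{Proof of Theorem~\ref{thm:dim}, upper bound}
Put $J_h=1-h/k-h/l$. Let $\rho(U,V)=s$, and condition on $r(U)=h$. Then
\[
r(V)-r(U)=|Y\cap(U\setminus V)|-|Y\cap(V\setminus U)|
\]
is a difference of two independent hypergeometric variables with $s$ draws each, and its mean is $sJ_h$. Such a variable $\xi$ satisfies $\ER e^{\lambda(\xi-\ER\xi)}\le e^{\lambda^2s/8}$ for all real $\lambda$~\cite{Hoe}. Therefore
\begin{equation}\label{eq:mgf}
\ER\bigl(e^{\lambda(r(V)-r(U))}\mid r(U)=h\bigr)\le\exp(\lambda sJ_h+\lambda^2s/4).
\end{equation}
Let $M(t)$ be the largest number of $k$-sets with pairwise distances at least $t$.

\begin{lemma}\label{lem:chain}
Put $t_i=2^{-i}J^{-2}$. Under~\eqref{eq:range},
\[
\PU_m\le C_\alpha F_m\sum_{i\ge0}\exp(-2^{i/4}/8)\,M(t_i).
\]
\end{lemma}
\begin{proof}
Let $I$ be the first index with $t_I\le1$, so that $M(t_I)=N(S)$. If $J>\alpha/2$, then $I$ is bounded in terms of $\alpha$, and the union bound $\PU_m\le N(S)F_m$ suffices.

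Let $J\le\alpha/2$. Then $m/l=1-m/k-J\ge\alpha/2$. Since $1/k\le J^2$,
\begin{equation}\label{eq:Jh}
J_h\le J\bigl(1+2J(m-h)_+\bigr).
\end{equation}
Suppose that $m-\alpha/(4J)\le h\le k$. Then $J_h\le2J$, and $h\ge\alpha l/4$ because $1/J\le l$. Hence
\[
\frac{p_{h+1}}{p_h}\le\frac{(k-h)(l-h)}{h^2}=1+\frac{klJ_h}{h^2}\le1+\frac{32J}{\alpha^2}.
\]
It follows that $p_h\ge e^{-8/\alpha}p_m$ for $m-\alpha/(4J)\le h\le m$, so $F_m\ge c_\alpha p_m/J$. It also follows that $p_h\le C_\alpha p_m$ for $m\le h\le m'$, where $m'=m+6/J$. Together with~\eqref{eq:ratio}, this yields
\begin{equation}\label{eq:sum}
\sum_{h\le m'}p_h\,e^{J(m-h)_+/2}\le C_\alpha\,p_m/J\le C'_\alpha F_m .
\end{equation}

For $0\le i\le I$, choose an inclusion-maximal family $\KU_i\subset\KU$ with pairwise distances at least $t_i$. Then $\KU_I=\KU$. For $i\ge1$, assign to each $U\in\KU_i$ a parent $U'\in\KU_{i-1}$ with $\rho(U,U')<2t_i$. Put $\Delta_i=2^{-i/4}/J$, and note that $\sum_{i\ge1}\Delta_i<6/J$.

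Start from a $k$-set with $r\le m$ and pass to successive parents, as long as the step from $\KU_i$ to $\KU_{i-1}$ increases $r$ by at most $\Delta_i$. Either we reach a member of $\KU_0$ with $r\le m'$, or we stop at some $U\in\KU_i$, $i\ge1$, with
\begin{equation}\label{eq:jump}
r(U)\le m',\qquad r(U')-r(U)>\Delta_i .
\end{equation}
By~\eqref{eq:sum}, the first outcome has probability at most $C_\alpha F_mM(t_0)$. For fixed $i$ and $U$, apply~\eqref{eq:mgf} with $\lambda=2^{i/2}J/8$ and $s<2t_i$. By~\eqref{eq:Jh} and Markov's inequality,
\[
\PR\bigl(r(U')-r(U)>\Delta_i\mid r(U)=h\bigr)\le\exp\bigl(1+J(m-h)_+/2-2^{i/4}/8\bigr).
\]
By~\eqref{eq:sum}, the event~\eqref{eq:jump} has probability at most $C_\alpha F_m\exp(-2^{i/4}/8)$. It remains to sum over $U$ and $i$.
\end{proof}

\begin{lemma}\label{lem:pack}
Let $0<t\le n$ and $y\in\RR$. Let $\mathcal W$ be a family of subsets of $S$ cut off by half-spaces. Suppose that their sizes lie in $[y-t,y+t]$ and that the symmetric difference of any two has at least $t$ points. Then
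\[
|\mathcal W|\le C_d\,(t+1)^{-d}\sum_{|j-y|\le2t+d}e_j(S).
\]
\end{lemma}
\begin{proof}
Fix an integer $1\le s\le n-d+1$ and $W\in\mathcal W$. Choose an affine function $f_0$ that is positive on $W$ and negative on $S\setminus W$.

Suppose that $i<d$ and that $f_i$ vanishes at exactly $i$ points $z_1,\dots,z_i$ of $S$. Take a generic affine function $g$ vanishing at these points, and consider $f_i\cos\tau+g\sin\tau$ for $0<\tau<\pi$. It changes sign once at each of the other $n-i$ points. These changes occur at different times, since any $i+2\le d+1$ points of $S$ are affinely independent. Stopping at any of the first $s$ times defines $f_{i+1}$ and $z_{i+1}$, and alters at most $s$ signs.

After $d$ steps we have $s^d$ different sequences $(z_1,\dots,z_d)$. They give at least $s^d/d!$ oriented hyperplanes through $d$ points, whose positive sides differ from $W$ in at most $ds$ points.

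If $t\le2d$, take $s=1$. Then $W$ differs from the positive side only in points of the hyperplane, so each oriented hyperplane arises from at most $2^d$ sets $W$. If $t>2d$, take $s=\lceil t/(2d)\rceil-1\ge t/(4d)$. Then $2ds<t$, so each oriented hyperplane arises from at most one $W$. In both cases, the size $j$ of the positive side satisfies $|j-y|\le2t+d$.
\end{proof}

We have $t_i\le k$. Lemma~\ref{lem:pack} with $y=k$ gives $M(t_i)\le C_d\,t_i^{1-d}\max_{j\le3k+d}e_j(S)$. Since $\sum_i2^{i(d-1)}\exp(-2^{i/4}/8)$ converges, Lemma~\ref{lem:chain} implies~\eqref{eq:upper}. For a random sample, take expectations in both lemmas before passing to the maximum over $j$. \qed

\subsection*{Proof of Theorem~\ref{thm:dim}, lower bound}
We use two notions for a compact metric space $\Omega$. Its \emph{Hausdorff content} $\mathrm{HC}_q(\Omega)$ is the infimum of $\sum_it_i^q$ over covers by balls of radii $t_i$. Its \emph{Urysohn width} $\mathrm{UW}_q(\Omega)$ is the infimum of all $D$ for which there is a continuous map from $\Omega$ to a $q$-dimensional simplicial complex with all fibres of diameter at most $D$. By~\cite[Theorem 1.5 of the arXiv version]{LLNR}, for every integer $q\ge1$,
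\begin{equation}\label{eq:width}
\mathrm{UW}_{q-1}(\Omega)\le C_q\,\mathrm{HC}_q(\Omega)^{1/q}.
\end{equation}
For $U\in\KU$ and an integer $t\ge1$, put $B(U,t)=\{V\in\KU:\rho(U,V)<t\}$.

\begin{lemma}\label{lem:content}
If balls $B(U_i,s_i)$ cover $\KU$, then $\sum_is_i^{d-1}\ge c_dk^{d-1}$.
\end{lemma}
\begin{proof}
We may assume that $k\ge2d(d+1)$. Identify sets with their indicator vectors, and extend $\rho$ to $\RR^S$ as half of the $\ell_1$ distance. For each $u\in\Sph$, choose a $k$-set $U(u)$ such that $u\cdot x\ge u\cdot y$ for all $x\in U(u)$ and $y\in S\setminus U(u)$.

Fix $\eta>0$ such that no slab of width $\eta$ contains $d+1$ points of $S$. Let $w(u)$ be the Euclidean projection of the vector $(u\cdot x/\eta)_{x\in S}$ onto the convex set $\{w\in[0,1]^S:\sum_xw_x=k\}$. It depends continuously on $u$, and for some $h$ it has the form
\[
w(u)_x=\min\bigl(1,\max(0,(u\cdot x-h)/\eta)\bigr).
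\]
At most $d$ coordinates are fractional. The others agree with $U(u)$, because the coordinates are monotone in $u\cdot x$ and sum to $k$. Hence $\rho(w(u),U(u))\le d/2$. The compact set $\Omega=w(\Sph)$ is therefore covered by sets of diameters at most $2s_i+d$, and
\[
\mathrm{HC}_{d-1}(\Omega)\le C_d\sum_is_i^{d-1}.
\]
By~\eqref{eq:width}, it suffices to show that $\mathrm{UW}_{d-2}(\Omega)\ge k/d-d-1$, which is at least $k/(2d)$.

Suppose not. Composing with $w$, we get a continuous map $g$ from $\Sph$ to a $(d-2)$-dimensional complex $L$ such that $g(u)=g(v)$ implies $\rho(U(u),U(v))\le k/d-1$. By compactness, we may take $L$ finite.

We claim that every fibre of $g$ lies in an open hemisphere. Otherwise, by Carath\'eodory's theorem, some fibre contains $u_0,\dots,u_d$ with $\sum_i\lambda_iu_i=0$, all $\lambda_i\ge0$ and $\lambda_0>0$. At least $k-d(k/d-1)=d$ points $x$ belong to all the sets $U(u_i)$. Likewise, at least $d$ points $y$ belong to none. For such $x$ and $y$, all the numbers $u_i\cdot(x-y)$ are nonnegative, so $u_0\cdot x=u_0\cdot y$. This puts $2d$ points on a hyperplane, which is impossible.

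By the claim and compactness, every point of $L$ has a neighbourhood whose preimage lies in an open hemisphere. Subdivide $L$ so that, for each simplex, the open stars of all its vertices lie in one such neighbourhood. For each vertex $z$, choose $u_z\in\Sph$ with $g(u_z)$ in the open star of $z$, or arbitrarily if there is no such point. Put $\psi(u)=\sum_zb_z(g(u))\,u_z$, where $b_z$ are the barycentric coordinates.

The vector $u$ and all $u_z$ with $b_z(g(u))>0$ lie in one open hemisphere. So the segment from $u$ to $\psi(u)$ avoids the origin. Thus $\psi/|\psi|$ is homotopic to the identity of $\Sph$, and hence surjective. But each value of $\psi$ is a combination of at most $d-1$ of the finitely many vectors $u_z$. This is a contradiction.
\end{proof}

We now use a discrete form of Frostman's construction. Let $\VU\subset\KU$ be inclusion-maximal subject to
\begin{equation}\label{eq:sparse}
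|\VU\cap B(U,t)|\le t^{d-1}\qquad\text{for all }U\in\KU\text{ and all integers }t\ge1 .
\end{equation}
Every $k$-set lies in a ball for which~\eqref{eq:sparse} is an equality. For members of $\VU$ take $t=1$, and for other $k$-sets use maximality. Among these balls, choose disjoint ones $B(U_i,s_i)$ greedily in order of decreasing radius. The balls $B(U_i,3s_i)$ cover $\KU$, so Lemma~\ref{lem:content} gives
\[
|\VU|\ge\sum_is_i^{d-1}\ge c_dk^{d-1}.
\]

For $h\le m$ we have $J_h\ge J$. Hence~\eqref{eq:mgf} with $\lambda=-2J$ gives $\PR(r(V)\le r(U)\mid r(U)=h)\le e^{-J^2\rho(U,V)}$. Considering which of $r(U)$ and $r(V)$ is larger, we obtain
\[
\PR\bigl(r(U)\le m,\ r(V)\le m\bigr)\le2F_m\,e^{-J^2\rho(U,V)} .
\]
By~\eqref{eq:sparse} and summation by parts, for every $U\in\VU$,
\[
\sum_{V\in\VU}e^{-J^2\rho(U,V)}\le J^2\sum_{t\ge1}t^{d-1}e^{-J^2(t-1)}\le C_dJ^{2-2d}.
\]
Let $\nu$ be the number of $U\in\VU$ with $r(U)\le m$. By the Cauchy--Schwarz inequality,
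\[
\PU_m\ge\frac{(\ER\nu)^2}{\ER\nu^2}\ge\frac{|\VU|^2F_m^2}{2C_d|\VU|F_mJ^{2-2d}}\ge c_d\,(kJ^2)^{d-1}F_m .
\]
Averaging over $S$ gives the statement for random samples. \qed

\subsection*{Proof of Theorem~\ref{thm:worst}}
The second inequality follows from $F_m\le p_m/J$. If $J>\alpha/2$, the first follows from $\PU_m\le N(S)F_m\le Ank^\gamma F_m$. So let $J\le\alpha/2$. Then $k\ge m\ge\alpha l/2\ge\alpha n/4$.

Let $0<t\le k$ and $\varepsilon=t/n$. Half-planes and symmetric differences of two half-planes form a class of bounded VC dimension. By the $\varepsilon$-approximation theorem~\cite{MWW}, there is a nonempty $S'\subset S$ with $n'\le C\varepsilon^{-2}$ points such that every range $R$ of this class satisfies
\[
\bigl|\,|R\cap S'|/n'-|R\cap S|/n\,\bigr|\le\varepsilon .
\]
Take $M(t)$ $k$-sets with pairwise distances at least $t$, and put $t'=\varepsilon n'$. Their traces on $S'$ have sizes within $t'$ of $kn'/n$. Any two traces differ in at least $t'$ points. If $n'\le2$, then $M(t)\le4$. Otherwise, \eqref{eq:Ne} and passing to complements give $e_j(S')\le A(n')^{1+\gamma}$ for all $j$, and Lemma~\ref{lem:pack} gives $M(t)\le CA(n')^{1+\gamma}/t'$. In both cases,
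\[
M(t)\le C_{A,\gamma}\,(n/t)^{1+2\gamma}.
\]
(According to~\cite{CQW}, a packing estimate of a similar kind underlies Gu's proof.) Lemma~\ref{lem:chain} now yields $\PU_m\le C_{A,\gamma,\alpha}(nJ^2)^{1+2\gamma}F_m$. Since $n\le4k/\alpha$, the theorem follows. \qed

\subsection*{Proof of Theorem~\ref{thm:int}, \ref{c:facets}}
By affine invariance, assume that $\mathcal F\le K\mathcal G$. Hyperplanes have $\mathcal G$-measure zero, so $X$ is almost surely in general position. Convolution with $\mathcal N(0,\varepsilon^2I)$ preserves both domination and spherical symmetry. The function $e_j$ is bounded, and it is locally constant at configurations in general position. Letting $\varepsilon\to0$, we may therefore assume that $\mathcal F$ and $\mathcal G$ have smooth densities $f(x)$ and $\Psi(|x|)$.

For $u\in\Sph$, let $f_u$ be the density of $u\cdot X_1$, and put $R=R(u,h)=\PR(u\cdot X_1>h)$. Let $du$ be the surface measure, of total mass $\omega_d=2\pi^{d/2}/\Gamma(d/2)$. The affine Blaschke--Petkantschin formula~\cite[Theorem 7.2.7]{SW}, summed over both orientations of a hyperplane, gives for $0\le j\le n-d$
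\begin{equation}\label{eq:BP}
\ER e_j=\binom nd\binom{n-d}j\int_{\Sph}\int_\RR R^j(1-R)^{n-d-j}\,Q(u,h)\,dh\,du,
\end{equation}
where
\[
Q(u,h)=\int_{(u^\perp)^d}\left|\det\begin{pmatrix}1&\cdots&1\\y_1&\cdots&y_d\end{pmatrix}\right|\prod_{i=1}^df(hu+y_i)\,dy_i .
\]
Expand the determinant along its first row and apply the triangle inequality. Each of the $d$ minors omits one variable, whose integral gives $f_u(h)$. Hence $Q(u,h)\le d\,K^{d-1}f_u(h)\Lambda(h)$, where
\begin{align*}
\Lambda(h)&=\int_{(\RR^{d-1})^{d-1}}|\det(y_1,\dots,y_{d-1})|\prod_{i=1}^{d-1}\Psi\Bigl(\sqrt{h^2+|y_i|^2}\Bigr)dy_i\\
&=a_d\left(\int_{|h|}^\infty(s^2-h^2)^{(d-2)/2}\,s\,\Psi(s)\,ds\right)^{d-1}.
\end{align*}
The second line is obtained in polar coordinates, and $a_d$ depends only on $d$. It shows that $\Lambda(h)\le\Lambda(0)$. It also shows that $\Lambda(0)$ does not depend on $\Psi$, because $\int_0^\infty s^{d-1}\Psi(s)\,ds=1/\omega_d$.

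We compute $\Lambda(0)$ for the standard normal density. The absolute determinant of a standard Gaussian matrix of order $d-1$ is a product of independent chi variables with $1,\dots,d-1$ degrees of freedom. Thus
\[
\Lambda(0)=(2\pi)^{-(d-1)/2}\prod_{i=1}^{d-1}\frac{\sqrt2\,\Gamma((i+1)/2)}{\Gamma(i/2)}=\frac{\Gamma(d/2)}{\pi^{d/2}}=\frac2{\omega_d}.
\]
Since $\binom{n-d}j\int R^j(1-R)^{n-d-j}f_u(h)\,dh=1/(n-d+1)$, formula~\eqref{eq:BP} gives
\[
\ER e_j\le\binom nd\frac{2d\,K^{d-1}}{n-d+1}=2K^{d-1}\binom n{d-1}.
\]
The planar statements follow from~\eqref{eq:Ne} and Theorem~\ref{thm:tube}. \qed

\subsection*{Proof of Theorem~\ref{thm:int}, \ref{c:sharp}}
Let $\beta$ have the beta distribution with parameters $k,l$, and let $b$ be its density. Let $R$ be the $\mathcal F$-measure of the left side of the directed line $X_1X_2$. By~\eqref{eq:Ne}, as in~\cite[Theorem 3]{Z},
\[
\binom nk\PR(\AU_0)=\ER N(X)=n(n-1)\binom{n-2}{k-1}\ER\bigl(R^{k-1}(1-R)^{l-1}\bigr)=n\,\ER\,b(R).
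\]
Take $X_i=e^{aW_i}\Theta_i$, where $W_i$ is uniform on $[0,1]$, $\Theta_i$ is uniform on the unit circle, and all these variables are independent. Let $a\to\infty$. Almost surely, the distance from the origin to the line $X_1X_2$ is $\exp(a\min(W_1,W_2)+O(1))$. So the measure of the side not containing the origin tends to $(1-\min(W_1,W_2))/2$, which has density $8t$ on $[0,1/2]$.

Since $R$ and $1-R$ have the same law, $R$ converges in law to a variable with density $4\min(t,1-t)$. For $k=l$, the variable $\beta$ has mean $1/2$ and variance $1/(4n+4)$. Therefore
\[
\ER N(X)\to4n\,\ER\min(\beta,1-\beta)=2n-4n\,\ER|\beta-1/2|\ge2n-2\sqrt n . \qquad\qed
\]

\subsection*{Proof of Theorem~\ref{thm:int}, \ref{c:normal}}
We may assume that $\mathcal F$ is standard normal. Let $\varphi$ and $\Phi$ be the one-dimensional normal density and distribution function. In~\eqref{eq:BP} we have $Q(u,h)=2\varphi(h)^2/\sqrt\pi$. With $\beta$ as above, this recovers the integral found in~\cite{Z}:
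\[
\ER N(X)=2\sqrt\pi\,n\,\ER\,\varphi(\Phi^{-1}(\beta)).
\]
The function $\varphi\circ\Phi^{-1}$ is concave, since its derivative is $-\Phi^{-1}$. As $\ER\beta=k/n$, Jensen's inequality gives $\ER N(X)\le\sqrt2\,n\,e^{-z^2/2}$. It remains to apply Theorem~\ref{thm:tube}. \qed

\subsection*{Proof of Theorem~\ref{thm:int}, \ref{c:order}}
Since $m<kl/n\le(1-\alpha)k$, condition~\eqref{eq:range} holds. The upper bound follows from Theorem~\ref{thm:dim} and~\ref{c:facets}. The lower bound follows from~\eqref{eq:lower} and $k\ge\alpha n$. \qed

\end{document}
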